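# Optimal Weight Rules to Select Polarized Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**—Roughly $0.16\log(1/Z)/(\log\log\log N)^2$ is the highest rate at which successive cancellation can decode a length-$N$ code that selects its bit channels by a weighted sum of index bits. This is proved, as $N\to\infty$, for every fixed binary memoryless symmetric channel with Bhattacharyya parameter $0<Z<1$. The weights may depend on the channel and on $N$, so the result covers Reed–Muller codes and every retuning of $\beta$-expansion. We also find the exact asymptotic rate when a fixed number of sums with nonnegative weights must all pass their thresholds. A positive rate takes $\log^*N-O(1)$ such sums, and $\log^*N+O(1)$ of them reach any rate below capacity. A quadratic polynomial in the index bits gives a positive rate, but no bounded degree gives capacity. All converses withstand list sizes up to $2^{N^\gamma}$ for fixed $\gamma<1$.

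## I. Introduction

To construct a polar code [1] of length $N=2^n$ is to decide which strings $a=a_1\dotsm a_n$ index reliable bit channels. Partial orders [2], [3] settle some comparisons for free. What a designer would like, however, is a formula: compute a score from the bits of $a$ and keep the strings that score high enough. Reed–Muller codes use the score $\sum a_i$. The $\beta$-expansion, or polarization weight, uses $\sum a_i\beta^{n-i}$ and performs very well in simulations with $\beta=2^{1/4}$ [4]. Later variants retune the coefficients or add quadratic terms [5].

There is a known obstacle. Wu and Siegel conjectured [6], and Lin and Wang proved [7], that $0^m1^{2^m}$ is at least as reliable as $1^m0^{2^m}$ over every erasure channel. Lin and Wang also showed that $2^m-1$ does not suffice, so $m$ early bits are worth exponentially many late ones. Wang and Drăgoi [8] noticed that no fixed $\beta>1$ respects all these inequalities. But a few wrong comparisons need not cost any rate, and other coefficients might do better. The list-size lower bounds of Ivanov and Urbanke [9] do not decide the matter either, since they concern symmetric codes of sufficiently high rate. In this work, we iterate the exchange $m\mapsto2^m$ to determine what the best coefficients can deliver.

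Fix a binary memoryless symmetric (BMS) channel $W$ with capacity $I(W)$ and Bhattacharyya parameter $0<Z(W)<1$. Logarithms are binary, and $\lambda:=-\log Z(W)$. Let $W^0$ and $W^1$ be Arıkan's worse and better channels, and let $W^a:=(\dotsm(W^{a_1})\dotsm)^{a_n}$. We write $\log^{(i)}$ for the $i$-fold logarithm, $\log^*x$ for the least $i$ with $\log^{(i)}x\le1$, and $Q$ for the standard Gaussian tail.

We identify a string with its set of zeros $S\subseteq[n]$. A *weight rule* is a condition
$$w(S):=\sum_{i\in S}w(i)\le1,\qquad w(1),\dots,w(n)\ge0 .$$
Every nonempty set obtained by thresholding a linear score with nonnegative coefficients has this form. A *$k$-rule code* is a code whose information set consists of the strings that obey $k$ given rules. Thus a one-rule code is a binary weighted Reed–Muller code [10], and a $k$-rule code is an intersection of $k$ of them.

A code is *$(L,\varepsilon)$-decodable* if successive cancellation list decoding [11], with exact path metrics and some list size at most $L$, has block error probability at most $\varepsilon$ for uniform messages. Frozen bits may be zero or any functions of earlier bits. The case $L=1$ is plain successive cancellation.

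**Theorem 1 (main theorem).** Fix $W$, an integer $k\ge1$, and $\varepsilon,\gamma\in(0,1)$. Let $1\le L\le2^{N^\gamma}$ and $\kappa:=\log^{(2k+1)}N$. As $N\to\infty$, the highest rate of an $(L,\varepsilon)$-decodable $k$-rule code of length $N$ is
$$(1+o(1))\;2^{1-k}\max_{m=0,1,2,\dots}2^{-m}\,Q\Bigl(\frac{\kappa}{\sqrt{\lambda2^m}}\Bigr).\tag{1}$$
This rate is attained with $L=1$ and error probability at most $1/N$. For $k=1$, allowing negative weights does not raise it.

To read (1), put $u_m:=\kappa/\sqrt{\lambda2^m}$, so that $2^{-m}Q(u_m)=(\lambda/\kappa^2)\,u_m^2Q(u_m)$. The function $u^2Q(u)$ stays below $0.166$ for $u>0$. It exceeds $0.157$ on $[1,\sqrt2]$, an interval that contains some $u_m$ once $\kappa$ is large. Hence the best single rule has rate about
$$\frac{0.16\,\log(1/Z(W))}{(\log\log\log N)^2}.$$
No linear score sustains a positive rate, and every additional rule buys two more logarithms. The next theorem tells when the rate stops vanishing.

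**Theorem 2 (log-star).** Fix $W$, a rate $0<R<I(W)$, and $\varepsilon\in(0,1)$. The following hold with constants depending only on these.

(a) For all large $N$, there is a $(1,1/N)$-decodable $k$-rule code of rate at least $R$ with $k\le\log^*N+O(1)$. It is a tensor product of a polar code of bounded length, at most $\log^*N$ Reed–Muller codes, and a rate-one code.

(b) Every $(L,\varepsilon)$-decodable $k$-rule code of rate at least $R$ has $k\ge\log^*\bigl(N/\log(2L)\bigr)-O(1)$.

In this sense a polar code is worth $\log^*N$ Reed–Muller codes. One may instead keep a single score and raise its degree. Let $C_d(W)$ be the supremum of the rates achievable, with vanishing error probability and list size $2^{o(N)}$, by information sets $\{a:P(a)\ge0\}$. Here $P$ is a real polynomial of degree at most $d$ that may depend on $W$ and $N$.

**Theorem 3 (polynomial scores).** We have $C_1(W)=0$ and $C_2(W)>0$. Moreover, $C_d(W)<I(W)$ for every $d$, and $C_d(W)\to I(W)$ as $d\to\infty$. The same holds if the list size is restricted to one.

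Our constructions cut the index into blocks and demand enough ones in each. That idea is not new. It underlies Elias's iterated products [12], the analyses of Arıkan–Telatar [13] and Guruswami–Xia [14], and Dumer's stepped-boundary codes [15]. Our contribution is the converses, together with the tuning that makes the constructions meet them.

Section II records the exchange rate between zeros and ones. Section III treats $\beta$-expansion as a warm-up. Section IV turns decodability into a condition on strings. Section V builds the codes. Section VI proves the three theorems.

## II. The Exchange Rate Between Zeros and Ones

In this section, we measure how good and how bad a channel is on two separate scales.

For a BMS channel $V$ with uniform input $X$ and output $Y$, put $D:=\mathbb E[(-1)^X\mid Y]$ and
$$\ell(V):=-\log Z(V),\qquad \delta(V):=-\log\mathbb E[D^2].$$
Both are nonnegative. They satisfy $1-2^{-\ell(V)}\le I(V)\le2^{-\delta(V)}$ and
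$$\begin{aligned}\ell(V^1)&=2\ell(V),&\qquad \ell(V^0)&\ge\ell(V)-1,\\ \delta(V^0)&=2\delta(V),&\qquad \delta(V^1)&\ge\delta(V)-1.\end{aligned}\tag{2}$$
The claims about $\ell$ are from [1]. Those about $\delta$ are also standard and are checked in Appendix A.

We use three more facts from [1]. The error probability of successive cancellation is at most the sum of $Z(W^a)$ over the information set. The average of $I(W^p)$ over $p\in\{0,1\}^m$ is $I(W)$. For fixed $x>0$, the fraction of $p\in\{0,1\}^m$ with $\ell(W^p)\ge x$ tends to $I(W)$ as $m\to\infty$. From [2], [3], we use that replacing $1$ by $0$, or $10$ by $01$, anywhere in $a$ degrades $W^a$.

**Lemma 4 (ones double).** If $a$ has at least $j$ ones and at most $z\le\ell(V)$ zeros, then $\ell(V^a)\ge2^j(\ell(V)-z)$.

*Proof:* By (2) and induction, a prefix with $j'$ ones and $z'$ zeros leaves $\ell\ge2^{j'}(\ell(V)-z')$. ∎

The next lemma is a coarse counterpart, for general channels, of the exchange rate in [6], [7]. It says that $j$ ones are undone by about $\lambda2^j$ zeros.

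**Lemma 5 (zeros catch up).** There is a constant $c=c(W)$ such that every string $p$ with at most $j$ ones satisfies
$$\log\delta(W^p)\ge|p|-\lambda2^j-c\,2^{j/2}.$$

For a prefix $p$, let $R[p]$ be the fraction of its extensions that lie in the information set. The last lemma applies to an arbitrary prefix the reasoning that [9, Proposition 1] applies to the prefix $0$.

**Lemma 6 (local rate).** If a code is $(L,\varepsilon)$-decodable, then every prefix $p$ satisfies
$$(1-\varepsilon)R[p]\le I(W^p)+2^{|p|}\log(2L)/N .$$

These two lemmas are proved in Appendices A and B.

## III. $\beta$-Expansion: A Warm-Up

Before optimizing over all weights, we show how the lemmas work together when the weights are geometric.

**Proposition 7 (fixed base).** Fix $\beta>1$, and let $W,\varepsilon,\gamma,L$ be as in Theorem 1. The highest rate of an $(L,\varepsilon)$-decodable code obtained by thresholding $\sum a_i\beta^{n-i}$ is $\Theta(1/\log N)$.

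*Proof:* The information set is $\{S:\sum_{i\in S}\beta^{-i}\le s\}$ for some $s\ge0$. Let $m$ be the number of positions with $\beta^{-i}>s$. Choose a constant $m_0$ with $\sum_{i>m_0}\beta^{-i}\le\beta^{-1}$. Every member begins with $1^m$, and every string that begins with $1^{m+m_0}$ is a member. So the rate is $\Theta(2^{-m})$.

If $\lambda2^m\ge3n$, then Lemma 4 gives $\ell\ge2n$ for every member, and successive cancellation errs with probability at most $1/N$. This achieves rate $\Omega(1/n)$.

Conversely, let the code be decodable and put $t:=\lfloor(1-\gamma)n/2\rfloor$. We claim that $t=O(2^m)$. This is clear if $m+m_0>t$. Otherwise $p:=1^{m+m_0}0^{t-m-m_0}$ has $R[p]=1$. Lemma 6 then gives $\delta(W^p)=O(1)$, and Lemma 5 gives the claim. ∎

The weakness of geometric weights is that the positions between $m$ and $\lambda2^m$ are too light to forbid a run of zeros. A better rule must spend weight on every such interval. We will see that one rule can afford only two of them.

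## IV. From Decodable Codes to Punctual Strings

The goal of this section is to remove the channel and the decoder from the problem.

For an integer $b\ge12$, define
$$f(j):=\bigl\lceil\lambda2^j+c_1(2^{j/2}+\log b)\bigr\rceil .$$
Here $c_1=c_1(W)$ is chosen so large that $c_1\ge c+5+\log(\lambda+2c_1+2)$. We have $j\le2\cdot2^{j/2}$ and $b+f(j)\le(\lambda+2c_1+2)2^jb$. Hence $f(j)>j$, and Lemma 5 gives
$$\delta(W^p)\ge8(b+|p|)\quad\text{if $|p|=f(j)$ and $p$ has at most $j$ ones.}\tag{3}$$

**Definition 8 (punctual).** A string of length $t$ is *punctual* if, for every $j\ge0$ with $f(j)\le t$, it has more than $j$ ones among its first $f(j)$ bits.

A string that misses a deadline has a very bad prefix, although later ones could still rescue it. We rule out any rescue by pinning a sparse set of positions to zero. For $T\subseteq[t]$, let $a^T$ be $a$ with zeros written on $T$.

**Proposition 9 (pinning).** Let $A$ be the information set of an $(L,\varepsilon)$-decodable code of rate $R$. Let $t\ge1$ satisfy $2^{3t}\log(2L)\le N$, and suppose that
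$$R':=R-\frac3{\sqrt b}-\frac{2^{1-t}}{1-\varepsilon}>0 .$$
Then there are a suffix $s\in\{0,1\}^{n-t}$ and a set $T\subseteq[t]$ such that
$$A':=\{a\in\{0,1\}^t:a^Ts\in A\}$$
has density at least $R'$ and contains only punctual strings.

*Proof:* Call $p\in\{0,1\}^t$ *dead* if $\delta(W^p)\ge2t$. By Lemma 6, a dead $p$ has $(1-\varepsilon)R[p]\le2^{1-2t}$. So at most a fraction $2^{1-t}/(1-\varepsilon)$ of the suffixes extend some dead string to a member of $A$. Among the other suffixes there is an $s$ for which $A_s:=\{p:ps\in A\}$ has density at least $R'+3/\sqrt b$. No member of $A_s$ is dead.

Put $x_0:=b$ and $x_{l+1}:=x_l+\lceil x_l/2\rceil$. Cut the positive integers into the windows $J_l:=(x_l-b,\,x_{l+1}-b]$. Then $|J_l|\le\frac23x_l$ and $\sum_l1/|J_l|\le6/b$.

Form $T$ by picking one uniformly random position from each window contained in $[t]$. For uniform $a$, the law of $a^T$ has density $\prod_l2z_l/|J_l|$ with respect to the uniform law, where $z_l$ counts the zeros in $J_l$. This density has mean $1$ and variance
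$$\prod_l\Bigl(1+\frac1{|J_l|}\Bigr)-1\le e^{6/b}-1\le\frac9b .$$
By Cauchy–Schwarz, $\Pr(a^T\in A_s)\ge R'$. Fix a $T$ for which this holds.

Suppose that some $a\in A'$ has at most $j$ ones among its first $i:=f(j)\le t$ bits. Then so does $a^T$. Let $\delta_y$ be the value of $\delta$ after $y$ bits of $a^T$, so that $\delta_i\ge8(b+i)$ by (3). We claim that $\delta_y\ge4(b+y)$ at every window end $y\in[i,t]$.

The first such end is at most $\frac23(b+i)$ steps after $i$, so there $\delta_y\ge\frac{22}3(b+i)\ge4(b+y)$. Each later window in $[t]$ contains a zero. By (2), it turns $\delta\ge4x_l$ into $\delta\ge2(4x_l-|J_l|)\ge4x_{l+1}$. This proves the claim.

Finally, let $y$ be the last such end, or $y=i$ if there is none. Then $t-y\le\frac23(b+y)$, so $\delta_t\ge\frac{10}3(b+y)\ge2t$. Thus $a^T\in A_s$ is dead, a contradiction. ∎

Fixing coordinates and rescaling turns rules into rules. So if $A$ is cut out by $k$ rules, then so is $A'$. Punctuality then says the following.

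> **(P)** If $E\subseteq[i]$ omits at most $j$ elements of $[i]$, and $f(j)\le i\le t$, then $E$ breaks one of the rules of $A'$.

If $A$ is cut out by one inequality with arbitrary real coefficients, let $S_-$ be the set of positions whose coefficients are negative in the inequality for $A'$. The family $\{S:S\cup S_-\in A'\}$ contains $A'$, is punctual, and is cut out by one weight rule. Hence the converses below cover negative weights when $k=1$.

## V. Ladders of Reed–Muller Codes

We now build good codes by letting each block earn enough reliability to survive the next, much longer block.

A *ladder* consists of block lengths $n_1,\dots,n_r$ and quotas
$$j_1:=\lceil\log3n\rceil,\qquad j_{i+1}:=\lceil\log(n_i+1)\rceil .$$
We divide a string of length $n$ into a *seed* of length $m$, then blocks $r,r-1,\dots,1$ in this order, and then a remainder.

**Lemma 10 (ladder).** Suppose that every member of an information set has a seed $p$ with $\ell(W^p)\ge n_r+1$ and has at least $j_i$ ones in block $i$ for every $i$. Then the code is $(1,1/N)$-decodable.

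*Proof:* By Lemma 4, entering block $i$ with $\ell\ge n_i+1$ means leaving it with $\ell\ge2^{j_i}$. So we leave block $1$ with $\ell\ge3n$ and finish with $\ell\ge2n$. Now sum $Z\le N^{-2}$ over the information set. ∎

**Proposition 11 (two blocks per rule).** For fixed $W$ and $k$, there are $(1,1/N)$-decodable $k$-rule codes of rate (1).

*Proof:* Let $m$ attain the maximum in (1). Since $u^2Q(u)$ vanishes at $0$ and at $\infty$, we have $u_m=\Theta(1)$ and $2^m=\Theta(\kappa^2)$. Take the seed $1^m$, let $r:=2k$, and put
$$n_i:=\begin{cases}j_i\lceil\log j_i\rceil^2&\text{for odd }i,\\ j_i^3&\text{for even }i<2k,\\ \lfloor\lambda2^m\rfloor-1&\text{for }i=2k.\end{cases}$$
Then $j_i=\Theta(\log^{(i)}n)$ for all $i$, and $j_{i+1}\sim\log j_i$ for odd $i$. In particular $j_{2k}\sim\kappa$, and the blocks fit into $[n]$.

Give each position of block $i$ the weight $1/(n_i-j_i)$. The first rule weighs blocks $1$ and $2$, the second weighs blocks $3$ and $4$, and so on. The last rule also gives weight $2$ to each seed position. A string that obeys all rules begins with $1^m$ and meets every quota, so Lemma 10 applies.

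Let $X_i$ be the weight of the zeros in block $i$ of a uniform string. It has mean $\frac12+(1+o(1))j_i/(2n_i)$ and standard deviation $(1+o(1))/(2\sqrt{n_i})$. For odd $i$, both $j_i/n_i=O(j_{i+1}^{-2})$ and $n_i^{-1/2}$ are $o(n_{i+1}^{-1/2})$. The central limit theorem therefore gives
$$\Pr(X_i+X_{i+1}\le1)=Q\bigl(j_{i+1}/\sqrt{n_{i+1}}\bigr)+o(1).$$
This is $\frac12+o(1)$ for the first $k-1$ rules and $Q(u_m)+o(1)$ for the last. The seed has probability $2^{-m}$, and all these events are independent. ∎

## VI. Proof of the Main Theorem and Its Two Companions

### A. Proof of Theorem 1

It remains to prove the converse. We show that any good system of rules must imitate Proposition 11.

Apply Proposition 9 with $b:=\lceil\kappa^8\rceil$ and $t:=\lfloor\frac13\log(N/\log(2L))\rfloor=\Theta(n)$. The loss in rate is $O(\kappa^{-4})$, and
$$f(j)=\lambda2^j+O(2^{j/2}+\log\kappa).$$
Let $\mathbf S$ be a uniform subset of $[t]$ and put $\rho:=\Pr(\mathbf S\in A')$. As (1) is $\Theta(\kappa^{-2})$, we may assume that the rate is at least $2\kappa^{-3}$, so that $\rho\ge\kappa^{-3}$. Call an event *negligible* if its probability is $o(\kappa^{-3})$. All estimates below are uniform in the rules.

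We use Hoeffding's inequality in the following form. If $w(E)\ge\mu$ and every weight in $E$ is at most $v$, then for $y\ge0$,
$$\Pr\bigl(w(\mathbf S\cap E)\le\mu/2-y\bigr)\le e^{-2y^2/(\mu v)}.\tag{4}$$
To see this, scale the weights down to total $\mu$. Their squares then sum to at most $\mu v$.

**Step 1: the late positions use up all but half a rule.** Put $t_0:=t$ and $t_i:=\lfloor(\log t_{i-1})/(k+2)\rfloor$ for $1\le i\le2k-1$. Put $g:=t_{2k-1}=\Theta(2^\kappa)$.

Let $B_i$ be the interval $(t_i,t_{i-1}]$ minus the $t_i$ heaviest positions of each rule. It omits at most $(k+1)t_i$ elements of $[t_{i-1}]$, and $f((k+1)t_i)\le t_{i-1}$ for large $N$. By (P), $B_i$ breaks a rule. Choose one such rule and call it the *guard* of $B_i$.

The $t_i$-th largest weight of any rule is at most $4/t_i$. Otherwise every member of $A'$ would contain fewer than a quarter of that rule's $t_i$ heaviest positions, giving $\rho\le e^{-t_i/8}$. So all weights on $B_i$ are at most $4/g$. By (4), outside a negligible event, each $\mathbf S\cap B_i$ costs its guard at least $\frac12-\kappa^{-4}$.

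Consequently no rule guards three blocks. There are $2k-1$ blocks, so $k-1$ rules $w_1,\dots,w_{k-1}$ guard two each, and the remaining rule $w$ guards one. Outside a negligible event, $\mathbf S\in A'$ implies the event
$$\mathcal E:\qquad w_r(\mathbf S\cap[g])\le2\kappa^{-4}\ \text{ for all }r<k,\qquad w(\mathbf S\cap[g])\le\tfrac12+\kappa^{-4}.$$

The union $U_r$ of the two blocks guarded by $w_r$ has weight greater than $2$. A subset of $U_r$ and its complement cannot both obey $w_r$, so $\mathbf S\cap U_r$ obeys it with probability at most $\frac12$. The sets $U_1,\dots,U_{k-1},[g]$ are disjoint. Hence
$$\rho\le2^{1-k}\Pr(\mathcal E)+o(\kappa^{-3}).\tag{5}$$
In particular, $\Pr(\mathcal E)\ge(1-o(1))\kappa^{-3}$.

**Step 2: an exhausted rule can only force bits.** Put $\theta:=\kappa^{-0.9}$. We will use the following observation twice.

> **(F)** Let $w'$ be a rule and $F$ a set with $\Pr(w'(\mathbf S\cap F)\le\theta)\ge\kappa^{-3}/2$. Let $F'\subseteq F$ consist of the positions heavier than $\theta$. Then $|F'|=O(\log\kappa)$ and $w'(F\setminus F')<\kappa^{-1/2}$.

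The first claim holds because the event forces $\mathbf S\cap F'=\emptyset$. If the second failed, then (4) with $\mu=\kappa^{-1/2}$, $v=\theta$, and $y=\mu/4$ would make the event negligible.

Apply (F) to $w_1,\dots,w_{k-1}$ with $F=[g]$. Let $H_0$ be the union of the resulting sets $F'$, which is empty if $k=1$. Then $|H_0|=O(\log\kappa)$, and $\mathcal E$ implies $\mathbf S\cap H_0=\emptyset$. Moreover, a subset of $[g]\setminus H_0$ can break no rule other than $w$.

**Step 3: the last rule needs a favorable fluctuation.** Let $G$ consist of the $\lfloor\kappa-\sqrt\kappa\rfloor$ positions of $[g]\setminus H_0$ that are heaviest for $w$. Let $v$ be the least weight in $G$, and put $E:=[g]\setminus(H_0\cup G)$. We have
$$f(|H_0|+|G|)\le2^{\kappa-\sqrt\kappa}\kappa^{O(1)}\le g,$$
so (P) gives $w(E)>1$. Define
$$Y:=\frac12-\frac{w(\mathbf S\cap E)}{w(E)} .$$
By (4), $\Pr(Y\ge y)\le e^{-2y^2/v}$ for $y\ge0$. On $\mathcal E$ we have
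$$w(\mathbf S\cap G)\le Y+\kappa^{-4}.\tag{6}$$
Outside a negligible event, $|\mathbf S\cap G|\ge\kappa/2-\kappa^{2/3}$, and then (6) implies
$$Y\ge y_0:=v\,(\kappa/2-\kappa^{2/3})-\kappa^{-4}.\tag{7}$$
If $v>\kappa^{-1.9}$, then (7) has probability at most $\exp(-\kappa^{0.1}/8)$, which would make $\mathcal E$ negligible. So $v\le\kappa^{-1.9}$.

It follows that $Y\ge\theta/2$ is negligible. By (6), outside a negligible event, $\mathcal E$ implies $w(\mathbf S\cap G)\le\theta$. Thus (F) applies to $w$ and $G$. The set $H_1$ of positions in $G$ heavier than $\theta$ satisfies $w(G\setminus H_1)<\kappa^{-1/2}$.

Put $H:=H_0\cup H_1$ and $m:=|H|$. Outside a negligible event, $\mathcal E$ implies both $\mathbf S\cap H=\emptyset$ and (7). These two events are independent, so
$$\Pr(\mathcal E)\le2^{-m}\Pr(Y\ge y_0)+o(\kappa^{-3}).\tag{8}$$
In particular, $2^m\le2\kappa^3$.

**Step 4: few forced bits mean large weights.** We have $f(m)=O(\kappa^3)\le g$. By (P) and Step 2, the set $[f(m)]\setminus H$ breaks $w$. Each of its elements lies in $G\setminus H_1$ or weighs at most $v$. Hence
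$$1<\kappa^{-1/2}+f(m)\,v .$$
As $v\le\kappa^{-1.9}$, this forces $f(m)\ge\kappa^{1.9}/2$ and therefore $f(m)\sim\lambda2^m$. We conclude that
$$v\ge\frac{1-o(1)}{\lambda2^m}=\Omega(\kappa^{-3}),\qquad y_0\sim\frac{v\kappa}2,\qquad\frac{2y_0}{\sqrt v}\ge(1-o(1))\,u_m .$$

Now $2Y$ is a sum of independent symmetric terms, each at most $v$ in absolute value, with total variance $\sigma^2\le v$. If $\sigma\ge v^{3/4}$, the Berry–Esseen theorem gives
$$\Pr(Y\ge y_0)\le Q(2y_0/\sigma)+O(v/\sigma)\le Q(u_m)+o(1).$$
If $\sigma<v^{3/4}$, Chebyshev's inequality gives $\Pr(Y\ge y_0)=O(v^{-1/2}\kappa^{-2})=o(1)$, so the same bound holds.

We also have $\Pr(Y\ge y_0)\le e^{-u_m^2/3}$ by (4). Using the former bound for bounded $u_m$ and the latter for large $u_m$, we obtain
$$u_m^2\Pr(Y\ge y_0)\le u_m^2Q(u_m)+o(1).$$
Since $2^{-m}=\lambda u_m^2/\kappa^2$, inequalities (5) and (8) yield
$$\rho\le2^{1-k}\,2^{-m}Q(u_m)+o(\kappa^{-2}).$$
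Together with Proposition 11, this proves Theorem 1. ∎

### B. Proof of Theorem 2

(a) Choose a constant $n_*\ge200$ with $(1-8/n_*)I(W)>R$. Build a ladder with $n_i:=4j_i$, and let $r$ be the first index with $n_{r+1}<n_*$. Then $n_r+1\le2^{n_*/4}$.

For $i\le r$ we have $n_{i+1}\le\min(n_i/2,\,8\log n_i)$. The first bound gives $\sum_{i\le r}1/n_i\le2/n_*$. The second gives, by induction, $200\le n_i\le100\log^{(i)}n$ for $i\le r$. Hence $r\le\log^*n$.

As seeds, take all $p\in\{0,1\}^m$ with $\ell(W^p)\ge2^{n_*/4}$. Choose the constant $m$ so that their fraction exceeds $R/(1-8/n_*)$. Keep the strings that begin with a seed and meet all quotas. Lemma 10 applies, and block $i$ contributes the tensor factor $\mathrm{RM}(3j_i,4j_i)$.

Let $\bar a_i$ be the fraction of ones in block $i$. All quotas are met if
$$\sum_{i\le r}\bigl(\bar a_i-\tfrac12\bigr)^2\le\tfrac1{16}.\tag{9}$$
By Markov's inequality, (9) fails with probability at most $\sum4/n_i\le8/n_*$. So the rate is at least $R$.

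Each quota is one rule. The seeds are closed under turning zeros into ones. They are therefore cut out by the rules $|S\cap S_0|\le|S_0|-\frac12$, where $S_0$ runs over the zero sets of the non-seeds. This makes at most $\log^*n+2^m$ rules in all.

(b) Put $t:=\lfloor\frac13\log(N/\log(2L))\rfloor$. We may assume that $t$ is large, since the claim is otherwise trivial. With a large constant $b$, Proposition 9 gives a punctual $k$-rule set $A'$ of density at least $R/2$.

Put $s_0:=0$ and $s_{i+1}:=f(s_i)$. Since $f(j)=O(2^j)$, the number $r$ of intervals $(s_i,s_{i+1}]$ inside $[t]$ is at least $\log^*t-O(1)$. By (P), each of them breaks a rule. Assign each interval to one rule that it breaks.

Consider a rule with $q\ge1$ assigned intervals. Group the subsets of their union into classes of size $2^q$ under complementation within intervals. If two members of a class differ on at least two intervals, their weights sum to more than $2$, so they cannot both obey the rule. A cube has no three pairwise adjacent vertices, so at most two members of each class obey it. The part of a uniform set inside these intervals thus obeys the rule with probability at most $2^{1-q}$.

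Different rules are assigned disjoint intervals, so these events are independent. Hence $R/2\le2^{k-r}$, which gives $k\ge\log^*t-O(1)$ and proves the claim. ∎

### C. Proof of Theorem 3

Theorem 2(b) with $k=1$ and the last paragraph of Section IV give $C_1(W)=0$.

For the lower bounds, use the ladder of Theorem 2(a) and the score
$$P(a):=\tfrac1{16}-\sum_{i\le r}\bigl(\bar a_i-\tfrac12\bigr)^2-\Pi(a_1,\dots,a_m),$$
where $\Pi$ vanishes on the chosen seeds and is at least $1$ elsewhere. Then $P(a)\ge0$ exactly when $a$ begins with a chosen seed and satisfies (9). With the single seed $1^m$ and $\Pi:=\sum_{i\le m}(1-a_i)$, the degree is two and the rate is at least $2^{-m}(1-8/n_*)$. With all seeds and $\Pi$ the indicator of the non-seeds, the degree is at most $\max(m,2)$ and the rate is at least $R$. So $C_2(W)>0$ and $C_d(W)\to I(W)$.

Suppose now that $C_d(W)=I(W)$ for some $d$. We will find a corner in the boundary between good and bad strings that no polynomial of degree $d$ can follow.

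Fix an integer $c_0\ge1$ with $\lambda2^{c_0}\ge8$ and $\lambda2^{-c_0}\le\frac14$. For large $q$, consider the prefixes
$$p=1^q\,u\,0^{4^q}\,v\,0^{8^q},\qquad u,v\in\{0,1\}^{2q},$$
where $u$ has $q+x$ ones and $v$ has $q+y$ ones. Call $p$ *inside* if $\min(x,x+y)\ge c_0$ and *outside* if $\min(x,x+y)\le-c_0$.

If $p$ is inside, Lemma 4 gives $\ell\ge\frac\lambda22^{2q+x}$ after $u$, then $\ell\ge\frac\lambda42^{3q+x+y}$ after $v$, and finally $\ell(W^p)\ge8^q$.

If $x\le-c_0$, Lemma 5 gives $\log\delta\ge4^q/2$ after the first run of zeros, and at most $2q$ ones follow. If $x+y\le-c_0$, it gives $\log\delta(W^p)\ge8^q/2$. So every outside prefix has $\delta(W^p)\ge8^q$.

Let $t:=|p|$ and $\eta:=2^{-t-4q-1}$. Take degree-$d$ codes of rate at least $I(W)-\eta$ with vanishing error probability. By Lemma 6, $R[p']\le I(W^{p'})+o(1)$ for every $p'\in\{0,1\}^t$. Comparing the averages of the two sides, we also get $R[p']\ge I(W^{p'})-2^t\eta-o(1)$.

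Thus a uniform suffix rejects a given inside prefix, or accepts a given outside prefix, with probability at most $2^{-8^q}+2^{-4q-1}+o(1)$. There are at most $2^{4q}$ such prefixes, so some suffix does neither for any of them. Fixing that suffix leaves a polynomial of degree at most $d$ in $(u,v)$ that is nonnegative inside and negative outside.

We finish with the method of Minsky and Papert [16]. Averaging over the permutations of $u$ and of $v$ gives a nonzero polynomial $G_q(x,y)$ of degree at most $d$ with the same signs. Normalize the coefficient vector of $G_q(qX,qY)$ to unit length and let $q\to\infty$ along a convergent subsequence. The limit $G$ is a nonzero polynomial. On $(-1,1)^2$, it is nonnegative where $\min(X,X+Y)>0$ and nonpositive where $\min(X,X+Y)<0$.

Write $G=X^e\tilde G$ with $\tilde G(0,Y)$ not identically zero. When we cross the line $X=0$ at a generic $Y>0$, the sign of $G$ changes, so $e$ is odd. At a generic $Y<0$ the sign does not change, so $e$ is even. This contradiction proves Theorem 3. ∎

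## VII. Conclusions

The exchange of $m$ early ones for about $\lambda2^m$ late zeros determines what weight formulas can achieve under successive cancellation. One rule yields a rate of order $(\log\log\log N)^{-2}$. Any constant rate below capacity takes $\log^*N\pm O(1)$ rules, and no polynomial score of bounded degree reaches capacity.

These results are asymptotic and do not concern maximum-likelihood decoding. They are consistent with the success of $\beta$-expansion at $N\le1024$, where $\log\log\log N<2$. We have not treated several rules with negative weights, nor determined how fast $C_d(W)$ approaches capacity.

## Appendix A: Properties of $\delta$ and Proof of Lemma 5

Write $\chi(V):=\mathbb E[D^2]$. By Jensen's inequality, degradation cannot increase $\chi$. The binary entropy function satisfies $h(x)\ge4x(1-x)$, which gives $I(V)\le\chi(V)$.

Let $D_1,D_2$ be independent copies of $|D|$. The channel $V^0$ has $|D|=D_1D_2$, so $\chi(V^0)=\chi(V)^2$. For $V^1$, the conditional mean of $D^2$ given $D_1,D_2$ is
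$$\frac{D_1^2+D_2^2-2D_1^2D_2^2}{1-D_1^2D_2^2}\le D_1^2+D_2^2,$$
where the fraction is read as $1$ if $D_1=D_2=1$. So $\chi(V^1)\le2\chi(V)$. This proves the claims about $\delta$ in (2).

For Lemma 5, we may assume that $p$ has exactly $j$ ones. Then $W^p$ is degraded with respect to $W^{1^j0^{|p|-j}}$, so
$$\delta(W^p)\ge2^{|p|-j}\,\delta(W^{1^j})\ge2^{|p|-j}\bigl(1-\chi(W^{1^j})\bigr).$$

Let $\Lambda$ be the natural log-likelihood ratio of $W$ under input $0$, so that $Z:=Z(W)=\mathbb E\,e^{-\Lambda/2}$. Tilt its law by $e^{-\Lambda/2}/Z$, and write $\tilde{\mathbb E}$ for the tilted expectation. By channel symmetry, the tilted law is symmetric about $0$. Its variance $\tau^2$ is finite because $x^2e^{-x/2}$ is bounded for $x\ge0$.

The channel $W^{1^j}$ amounts to $M:=2^j$ independent looks through $W$. Its log-likelihood ratio $\Sigma$ is a sum of $M$ copies of $\Lambda$. Therefore
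$$1-\chi(W^{1^j})=\mathbb E\operatorname{sech}^2\tfrac\Sigma2=Z^M\,\tilde{\mathbb E}\bigl[e^{\Sigma/2}\operatorname{sech}^2\tfrac\Sigma2\bigr]=Z^M\,\tilde{\mathbb E}\operatorname{sech}\tfrac\Sigma2\ge Z^Me^{-\tau\sqrt M/2}.$$
The third equality uses the symmetry of the tilted law. The last step uses $\operatorname{sech}x\ge e^{-|x|}$ and Jensen's inequality. Hence $\log\delta(W^p)\ge|p|-j-\lambda2^j-\tau2^{j/2}$, and $c:=\tau+2$ works. ∎

## Appendix B: Proof of Lemma 6

The $M:=2^{n-|p|}$ extensions of $p$ are decoded consecutively. Split the vector of information and frozen bits as $U=(U',U'',U''')$, where $U''$ is indexed by these extensions. Let $Y$ be the channel output.

The list held after $U''$ is determined, up to tie-breaking, by the posterior of $(U',U'')$ computed as if all $N$ bits were uniform. By channel symmetry, adding a fixed vector to $U$ translates the posterior of $U$, in law, by that vector. So the law of the list given $(U',U'')$ does not depend on $U'''$. We may therefore replace $U'''$ by independent uniform bits. The list still contains $(U',U'')$ with probability at least $1-\varepsilon$.

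For each value of $U'$, the bits $U''$ now pass through an invertible transform and then through $M$ independent channels equivalent to $W^p$. Hence $I(U'';Y\mid U')\le M\,I(W^p)$.

Given $U'$, the vector $U''$ is uniform over $2^{MR[p]}$ values. Fano's inequality for lists gives
$$H(U''\mid Y,U')\le1+\log L+\varepsilon MR[p].$$
Combining the two bounds, $(1-\varepsilon)MR[p]\le M\,I(W^p)+\log(2L)$. Divide by $M$. ∎
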